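# Almost Stable $k$-Means Is Fixed-Parameter Tractable, and Higher Powers Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khodamoradi, Mansouri and Zilles call a clustering instance $(\alpha,\beta)$-stable if stretching distances by factors up to $\alpha$ moves the optimal centres by a total distance of at most $\beta$. They prove hardness results for every $\beta>0$. We ask what happens when $\beta$ is measured against the spacing of the candidate centres. Let $b$ be $\beta$ divided by the smallest distance between two candidates. For every fixed $\alpha>1$, we solve $(\alpha,\beta)$-stable $k$-Means and $k$-Median with penalties exactly in doubling metrics, in time $b^{O(b)}\operatorname{poly}(n)$, for arbitrary $k$.

The $k$-Means objective is the last one for which this is possible. When distances are raised to the power $z$, the algorithm works for $1\le z\le2$. For every $z>2$ and every $\alpha$, the problem is W[1]-hard in $b$, already in $\mathbb R^3$.

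## 1. Introduction

Perturbation resilience, introduced by Bilu and Linial (2012), expresses the idea that a meaningful optimum should survive errors in the data. It often makes exact clustering tractable. Awasthi et al. (2012), Balcan and Liang (2016) and Angelidakis et al. (2017) solved centre-based clustering under successively weaker resilience assumptions. In doubling metrics, Friggstad et al. (2019a) showed that any constant factor $\alpha>1$ suffices. Khodamoradi et al. (2025) extended this to penalties and to instances with several optima.

These results require every optimum of a perturbed instance to be optimal for the original one. When the optimum is allowed to move, the known guarantees are approximate. Balcan and Liang (2016) approximate the cost when a small fraction of the points may change clusters. The algorithms for weakly stable instances of Makarychev et al. (2014), and the certified algorithms of Makarychev and Makarychev (2020), return a solution near the optimum.

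Khodamoradi et al. (2025) study *almost stable* instances, in which the optimal centres move by a total distance of at most $\beta$. They prove hardness for $1<\alpha<1.2$ and every $\beta>0$. However, $\beta$ is a length, and every instance becomes $(\alpha,\beta)$-stable when it is shrunk enough. Their hard instances place the candidate centres on a grid whose mesh is polynomially smaller than $\beta$. This suggests the following question: *can the exact optimum be found when $\beta$ is small compared with the resolution at which centres are chosen?*

### 1.1 Our Contribution

Let $\delta_{\min}$ be the smallest distance between two candidate centres. We define the *drift* of an $(\alpha,\beta)$-stable instance as
$$b=\max\{1,\lceil\beta/\delta_{\min}\rceil\}.$$
For candidates with integer coordinates and $\beta>0$, we have $b\le\lceil\beta\rceil$. The case $\beta<\delta_{\min}$ is the one solved by Friggstad et al. (2019a).

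In $(k,z)$-Clustering, each point pays the $z$-th power of its distance to the nearest centre. Thus $z=1$ is $k$-Median and $z=2$ is $k$-Means. Throughout, $z$ is a fixed rational number.

**Theorem 1 (Exact Solution for $z\le2$).** *Fix $\alpha>1$, $d\ge1$ and $z\in[1,2]$. There is a deterministic algorithm that solves $(\alpha,\beta)$-stable $(k,z)$-Clustering with penalties, in metrics of doubling dimension $d$, in time $b^{O(b)}\operatorname{poly}(n)$.*

In particular, the running time is polynomial for $b=O(\log n/\log\log n)$. The range of $z$ is best possible.

**Theorem 2 (Hardness for $z>2$).** *Fix $\alpha>1$ and $z>2$. Solving $(\alpha,\beta)$-stable $(k,z)$-Clustering in $\mathbb R^3$, without penalties, is W[1]-hard with parameter $b$. An $f(b)n^{o(b)}$-time algorithm would give an $f'(h)N^{o(h)}$-time algorithm for Multicoloured Clique with $h$ classes of size $N$.*

A certified algorithm gives a solution within distance $\beta$ of the optimum. Exhaustive search around that solution takes time $n^{O(b)}$, which is the best bound we know how to obtain from earlier methods. Theorem 1 cannot come from a faster search of this neighbourhood alone.

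**Theorem 3 (Hardness Given a Nearby Solution).** *Fix $z\in[1,2]$. Without a stability promise, $(k,z)$-Clustering in $\mathbb R^3$ is W[1]-hard with parameter $h$, even given a solution within distance $h\delta_{\min}$ of every optimum.*

Finally, the dependence on $b$ cannot be polynomial unless $\mathsf P=\mathsf{NP}$.

**Theorem 4 (Hardness for Large Drift).** *Fix $\alpha>1$ and $z\ge1$. Maximum Independent Set on $N$ vertices reduces in polynomial time to $(\alpha,\beta)$-stable $(k,z)$-Clustering in $\mathbb R^3$ with drift $b=N$.*

Like Bai et al. (2026), who discuss an announced refutation of the Exponential Time Hypothesis, we state lower bounds as reductions. None of our results uses that hypothesis.

Here is an informal reason for the threshold $z=2$. Stability implies that, outside a few places, each change in the optimum is paid for by a distant data point from a short list. A point at distance $D$ gains about $D^{z-1}$ when a centre takes a unit step towards it. If many changes of that price interact, then some centre can be closed at a cost well below $D^{2z-2}$.

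Perturbing the distant point is worth about $D^z$. For $z\le2$, this is enough to buy a whole extra centre. We show that a constant number of such points aimed at one place would pull a centre far across the space, which stability forbids.

## 2. Preliminaries

An instance consists of a metric $\delta$, a multiset $X$ of data points, a set $C$ of candidate centres, penalties $p:X\to[0,\infty]$, and an integer $k$. Let $n=|X|+|C|$. A *solution* is a $k$-subset of $C$.

Put $c(j,i)=\delta(j,i)^z$ for $i\in C$, and $c(j,\bot)=p(j)$ for a dummy centre $\bot$. For $U\subseteq C$, let $\sigma(j,U)$ be the cheapest element of $U\cup\{\bot\}$ for $j$, with ties broken by a fixed order that starts with $\bot$. Write $c(j,U)=c(j,\sigma(j,U))$ and $\operatorname{cost}(U)=\sum_jc(j,U)$.

An *$\alpha$-perturbation* is a function $c'$ on $X\times(C\cup\{\bot\})$ with $c\le c'\le\alpha^zc$. As in the perturbations used by Friggstad et al. (2019a) and Khodamoradi et al. (2025), it need not come from a metric. Data points and candidates are separate objects, even when they share a location.

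For sets of equal size, $\delta^{bij}(U,U')$ is the least value of $\sum_{s\in U}\delta(s,f(s))$ over bijections $f:U\to U'$. An instance is *$(\alpha,\beta)$-stable* if $\delta^{bij}(O,O')\le\beta$ whenever $O$ is optimal and $O'$ is optimal for some $\alpha$-perturbation.

The function $\delta^{bij}$ is a metric, and some optimal bijection fixes $U\cap U'$. If $\delta_{\min}=1$, it follows that $|U\setminus U'|\le\delta^{bij}(U,U')$. In doubling dimension $d$, a ball $B(x,\Lambda r)$ with $\Lambda\ge1$ is covered by $O(\Lambda^d)$ balls of radius $r$.

Running times count arithmetic operations on real numbers. The term $\operatorname{poly}(n)$ includes a polynomial in the bit length of the input. Constants and degrees of polynomials may depend on $\alpha$, $d$ and $z$.

We use two known results. The first builds on the local search analysis of Friggstad et al. (2019b).

**Lemma 5 (Friggstad et al., 2019a; with penalties, Theorem 12 of Khodamoradi et al., 2025).** *For every $\xi>0$ and $d$ there is a constant $\rho\ge1$ with the following property. Let $S,U$ be solutions of $k$-Means with penalties in doubling dimension $d$. Let $\Psi$ be the sum of $c(j,S)+c(j,U)$ over all $j$ with $\sigma(j,S)\in S\setminus U$ and $\sigma(j,U)\in U\setminus S$. If $\operatorname{cost}(S)-\operatorname{cost}(U)-\xi\Psi$ is positive, then exchanging at most $\rho$ centres of $S$ lowers the cost by at least $1/k$ times this quantity.*

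The second derandomizes the random separation method of Cai et al. (2006).

**Lemma 6 (Chitnis et al., 2016).** *Given a universe of size $n$ and integers $r\le q$, one can list in time $2^{O(r\log(r+q))}n\log n$ a family of subsets with the following property. For all disjoint $A,A'$ with $|A|\le r$ and $|A'|\le q$, some member of the family contains $A$ and avoids $A'$.*

## 3. A Fixed-Parameter Algorithm for Almost Stable Clusterings

Scale the instance so that $\delta_{\min}=1$. It suffices to treat $z=2$. Indeed, for $1\le z\le2$, the function $\delta^{z/2}$ is a metric of doubling dimension at most $2d$, and it is at most $\delta$ on pairs of candidates. In this metric the given instance is an $(\alpha^{z/2},b)$-stable instance of $k$-Means.

Fix a rational $\varepsilon\in(0,1/10]$ with $1+\varepsilon\le\alpha$, and set
$$R=600b^3/\varepsilon .$$

### 3.1 A Starting Solution

We begin with a certified solution in the sense of Makarychev and Makarychev (2020). The proof is in Appendix A.

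**Lemma 7.** *For every instance of $k$-Means with penalties in doubling dimension $d$, one can find in polynomial time a solution $S$ that is optimal for some costs $c'$ with $c\le c'\le(1+\varepsilon)c$.*

Such an $S$ is a $(1+\varepsilon)$-approximation and is $\beta$-close to every optimum. This is the guarantee requested in the open problem of Khodamoradi et al. (2025). Fix $S$. By the triangle inequality:

> **(P)** Every optimum $U$ of every $\alpha$-perturbation satisfies $\delta^{bij}(U,S)\le2b$.

Delete all candidates at distance more than $2b$ from $S$. Then delete every point $j$ such that $p(j)\le c(j,i)$ for all remaining $i$. This preserves both (P) and the set of optima. If $k\le b$, only $\operatorname{poly}(b)$ candidates remain and we try all solutions. So assume $k>b$.

Let $D_j=\delta(j,S)$. Call $j$ *near* if $D_j\le R$, and *far* otherwise. Let $E(U)$ be the total cost of the near points in $U$. For a far point $j$ and every $i\in C\cup\{\bot\}$, we have
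$$c(j,i)\ge(D_j-2b)^2\ge D_j^2/(1+\varepsilon).$$
Hence the following rules define an $\alpha$-perturbation, which we call *tame*.

- The costs of near points are multiplied by arbitrary factors in $[1,1+\varepsilon]$. We write $E'$ for the perturbed version of $E$.
- A far point $j$ may have one *favourite* $x\in C$ with $\delta(j,x)\le(1+\varepsilon/5)D_j$. Its cost at $x$ becomes $(1+\varepsilon/2)D_j^2$. Every other cost $c(j,i)$, including the penalty, becomes $\max\{c(j,i),(1+\varepsilon)D_j^2\}$.

Call $V\subseteq C$ *covering* if every centre of $S$ is within distance $15b$ of $V$. Call $\varepsilon D_j^2/2$ the *bonus* of a far point $j$. Up to a constant independent of $V$, the perturbed cost of a covering set $V$ is
$$E'(V)-\sum_{j\text{ whose favourite is in }V}\varepsilon D_j^2/2. \tag{1}$$

In a covering set, the cost of a near point $j$, perturbed or not, depends only on the centres in $B(j,2R)$. So changes made more than $4R$ apart have additive effects on $E$ and $E'$, as long as all sets involved are covering. We refer to this as *locality*.

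### 3.2 Moves and Their Sponsors

A *move* $m$ consists of nonempty sets $S_m\subseteq S$ and $T_m\subseteq C\setminus S$ of equal size, such that $\delta^{bij}(S_m,T_m)\le b$ and the *support* $S_m\cup T_m$ has diameter at most $8bR$. Applying $m$ replaces $S_m$ by $T_m$. We write $S^m$ for the result of applying it to $S$. There are $n\,b^{O(b)}$ moves, and we list them all. Moves are *separated* if their supports are pairwise more than $8R$ apart.

Fix an optimum $O$ with $|O\setminus S|$ as small as possible. Join two elements of $O\triangle S$ if their distance is at most $4R$. Since $\delta^{bij}(S,O)\le b$, each connected component is the support of a move. We call these moves the *components of $O$*.

A point $j$ is *adjacent* to $m$ if it is within distance $D_j+b$ of the support. After moves with disjoint supports are applied to $S$, the point $j$ still has a centre within $D_j+b$. Its cost therefore depends only on the moves adjacent to it. Let $A(m)$ be the set of far points adjacent to $m$. Each of them is within $D_j+2b$ of $T_m$, so it can be given a favourite in $T_m$.

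For a near point $j$, define
$$u_j(m)=\begin{cases}c(j,S^m)+c(j,S)&\text{if }\sigma(j,S^m)\in T_m,\\ c(j,S^m)-c(j,S)&\text{otherwise.}\end{cases}$$
This is nonnegative. Let $u(m)$ be its sum over the near points, and let $e(m)=E(S^m)-E(S)$. The *price* of $m$ is
$$\pi(m)=(1+\varepsilon/2)\,e(m)-(\varepsilon/2)\,u(m).$$

**Lemma 8.** *There do not exist $4b+1$ separated moves $m$ with pairwise disjoint sets $A'(m)\subseteq A(m)$ such that the total bonus of each $A'(m)$ exceeds $\pi(m)$.*

**Proof.** Suppose they exist. For each of these moves $m$, give every point of $A'(m)$ a favourite in $T_m$. For each near point $j$ within $2R$ of the support, keep its cost at $\sigma(j,S^m)$ and multiply its other costs by $1+\varepsilon$.

Consider the perturbed cost of such a point $j$ when $S$ changes to $S^m$. If $\sigma(j,S^m)\in T_m$, it changes by $c(j,S^m)-(1+\varepsilon)c(j,S)$. Otherwise it changes by at most $c(j,S^m)-c(j,S)$. In each case this bound equals
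$$(1+\varepsilon/2)\big(c(j,S^m)-c(j,S)\big)-(\varepsilon/2)u_j(m).$$
Other near points are unaffected, so $E'(S^m)-E'(S)\le\pi(m)$.

Let $U$ be a perturbed optimum. By (P), $|U\triangle S|\le4b$. So for one of our moves $m$, the sets $U$ and $S$ agree within distance $4R$ of its support. By locality and (1), applying $m$ to $U$ strictly lowers the perturbed cost. This is a contradiction. ∎

**Lemma 9.** *In time $b^{O(b)}\operatorname{poly}(n)$ we can find a set $H_0$ of at most $16b^2$ candidates and a set $J_0$ of at most $4b$ far points with the following property. Define the* load *of any move by*
$$\ell(m)=u(m)+\sum_{j\in A(m)\setminus J_0}D_j^2 .$$
*If $m$ is a component of $O$ whose support is more than $8R$ from $H_0$, then some $j\in J_0$ satisfies $\sigma(j,O)\in T_m$ and $\ell(m)<RD_j$.*

We call this point the *sponsor* of $m$. Different components have different sponsors.

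**Proof.** Call $j\in A(m)$ *strong* for $m$ if its bonus exceeds $\pi(m)$, and *weak* otherwise. Call $m$ *rich* if $\pi(m)<0$, or if its weak points have total bonus greater than $9b\pi(m)$.

There are no $4b+1$ separated rich moves. To see this, process such moves in order of increasing price. Give the empty set to each move of negative price. Give each other move $m$ a minimal set of unused weak points whose total bonus exceeds $\pi(m)$. Such a set has bonus at most $2\pi(m)$. It exists because the earlier moves have used bonus at most $8b\pi(m)$. The resulting sets contradict Lemma 8.

Greedily choose a maximal separated family of rich moves. Also choose a maximal family of pairs $(m,j)$ in which $j$ is strong for $m$, the moves are separated, and the points are distinct. By Lemma 8, the second family also has at most $4b$ members. Let $H_0$ be the union of the supports in both families, and let $J_0$ be the set of chosen points.

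Let $m$ be as in the statement. By maximality, $m$ is not rich and all its strong points lie in $J_0$. Hence
$$\pi(m)\ge0\qquad\text{and}\qquad\sum_{j\in A(m)\setminus J_0}D_j^2\le18b\,\pi(m)/\varepsilon. \tag{2}$$

Let $F\subseteq A(m)$ be the set of far points served by $T_m$ in $O$. Undoing $m$ in $O$ strictly raises the cost, by the choice of $O$. It changes $E$ by $-e(m)$. It raises the cost of $j\in F$ by at most $(D_j+2b)^2-(D_j+b)^2\le3bD_j$, and it does not raise the cost of any other far point. Thus $e(m)<3b\sum_{j\in F}D_j$, which gives
$$\pi(m)+(\varepsilon/2)u(m)<4b\sum_{j\in F}D_j .$$

Far points satisfy $D_j\le D_j^2/R$. By (2), the points outside $J_0$ therefore contribute at most $72b^2\pi(m)/(\varepsilon R)\le\pi(m)/2$ to the right side. So $F\cap J_0$ is nonempty. If $D$ is the largest value of $D_j$ on this set, then $\pi(m)+\varepsilon u(m)<32b^2D$. Using (2) again,
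$$\ell(m)\le(18b/\varepsilon)\big(\pi(m)+\varepsilon u(m)\big)<576b^3D/\varepsilon\le RD.\qquad∎$$

### 3.3 Light and Heavy Moves

We now divide the moves into two kinds. Light moves will interact along a graph of degree $\operatorname{poly}(b)$. Heavy moves may interact densely, but $O$ will use only a constant number of them in any one region.

Set
$$\eta=\varepsilon^2/128,\qquad R_1=32bR/\eta,\qquad \Lambda=1600\,bR/\varepsilon^3 .$$
Let $\kappa=\kappa(\varepsilon,d)$ exceed the size of every $\eta r$-separated subset of a ball of radius $r/\eta$. Let $Q$ be a sufficiently large constant multiple of $b(\Lambda R_1)^d$.

A *scale* is a number $t=4^i(R\Lambda)^2$ with $i\in\{0,1,2,\dots\}$. Let $Y_t$ be the union of the sets $S_m$ over all moves of load at most $t$. The scale $t$ is *crowded* if $|Y_t\cap B(s,4\sqrt t)|>Q$ for some $s\in Y_t$. The first scale is not crowded, by the choice of $Q$.

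From now on, $t$ is the first scale such that either all loads are at most $t$, or $4t$ is crowded. Then $t$ itself is not crowded. A move is *light* if its load is at most $t$, and *heavy* otherwise.

For the rest of this subsection, assume that heavy moves exist, so that $4t$ is crowded. Put
$$D^*=\frac{20\,t}{\varepsilon^2\Lambda},\qquad\text{so that}\qquad D^*\ge4\sqrt t\quad\text{and}\quad \frac tR=\frac{80\,bD^*}{\varepsilon}. \tag{3}$$
A *giant* is a point $j$ with $D_j\ge D^*$.

**Lemma 10.** *Consider a tame perturbation with at most $2b+\kappa$ favourites, in which the near points outside some ball of radius $2R_1$ are unperturbed. Every optimum of this perturbation contains the favourite of every giant that has one.*

**Proof.** Suppose an optimum $U$ misses the favourite $x$ of a giant. Let $L=\sqrt t/\Lambda\ge R$. Since $4t$ is crowded, some ball of radius $L$ contains $\Omega(Q/\Lambda^d)$ elements of $Y_{4t}$. Discard those that are favourites, are within $4R$ of $U\triangle S$, or are within $2R$ of a perturbed near point. This discards $O(bR_1^d)$ elements, so two elements $s,s'$ remain. Both lie in $U$, and $\delta(s,s')\le2L$.

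Choose a move $m$ with $s\in S_m$ and $\ell(m)\le4t$. We bound the loss from closing $s$.

A near point $j$ that loses is unperturbed and has $\sigma(j,S)=s$, because $U$ agrees with $S$ on $B(s,4R)$.

- If $\sigma(j,S^m)\notin T_m$, then $\sigma(j,S^m)$ is still available, and $j$ loses at most $u_j(m)$.
- If $\sigma(j,S^m)\in T_m$, then $u_j(m)\ge1/2$, since distinct candidates are at least $1$ apart. By going to $s'$, the point loses at most $(3L)^2\le18L^2u_j(m)$.

So the near points lose at most $72L^2t$ in total.

A far point $j$ can lose only if $s$ is its nearest centre in $S$, since otherwise $U-s$ has a centre within $D_j+2b$. Such points lie in $A(m)$, so there are at most $|J_0|+\ell(m)\le5t$ of them. A loss also requires $(D_j+2L)^2>(1+\varepsilon)D_j^2$, which implies $D_j<5L/\varepsilon$. Each loss is therefore at most $36L^2/\varepsilon^2$.

The total loss is at most $200L^2t/\varepsilon^2=200t^2/(\varepsilon\Lambda)^2$. This is less than $\varepsilon (D^*)^2/2$, and hence less than the giant's bonus. So $U-s+x$ is cheaper than $U$, a contradiction. ∎

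Call $x\in C\setminus S$ *besieged* if at least $\kappa$ giants $j$ satisfy $\delta(j,x)\le(1+\varepsilon/10)D_j$.

**Lemma 11.** *There are only $\operatorname{poly}(b)$ besieged candidates.*

The giants can force $x$ open together with a net of the centres around it. Some other centre must then close. The net makes $x$ nearly useless as a replacement for that centre, so we can arrange for the closed centre to be far away.

**Proof.** Let $\hat O$ be optimal for the tame perturbation with $E'=E$ and no favourites. Then $\delta^{bij}(\hat O,S)\le2b$, and $\hat O$ minimizes $E$ over all covering solutions. At most $2b$ besieged candidates lie in $\hat O$. It suffices to rule out two besieged candidates $x_1,x_2\notin\hat O$ with $\delta(x_1,x_2)>4R_1$.

Let $r_i=\delta(x_i,\hat O)\le4b$. Let $N_i$ be a maximal $\eta r_i$-separated subset of $\hat O\cap B(x_i,r_i/\eta)$. Then $|N_i|<\kappa$ and $\delta(x_i,N_i)\le2r_i$. Since $r_i/\eta\le\varepsilon D^*/10$, the elements of $N_i+x_i$ can be made the favourites of distinct giants.

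A *closing at $x_i$* is a set $V$ of $k-1$ candidates such that
$$N_i\subseteq V,\qquad x_i\notin V,\qquad V\triangle\hat O\subseteq B(x_i,R_1),\qquad\delta^{bij}(V+x_i,\hat O)\le4b .$$
Each centre of $S$ is within $2b+4b+8b$ of $V$, so closings are covering.

Take any perturbation as in Lemma 10 whose favourites are $N_i+x_i$, assigned to giants as above. Let $U$ be an optimum of it. Then $N_i+x_i\subseteq U$ and $\delta^{bij}(U,\hat O)\le4b$. Split $U\triangle\hat O$ into components by joining elements at distance at most $4R$. The component containing $x_i$ has diameter at most $32bR$. Applying it to $\hat O$ gives $V+x_i$ for a closing $V$. Applying the other components to $\hat O$ gives a covering solution $U'$. By locality,
$$E'(U)=E'(V+x_i)+E'(U')-E'(\hat O). \tag{4}$$

In particular, closings exist at both $x_1$ and $x_2$. Let $\mu_i$ be the least value of $E(V)-E(\hat O)$ over closings at $x_i$. Assume $\mu_1\ge\mu_2$, and let $V_2$ attain $\mu_2$. Put $g=E(\hat O)-E(\hat O+x_1)\ge0$. The covering solution $V_2+x_1$ has $E(V_2+x_1)=E(\hat O)+\mu_2-g$. Hence
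$$0\le g\le\mu_2\le\mu_1 .$$

Now take $N_1+x_1$ as the favourites. For each near point $j\in B(x_1,2R_1)$, keep its cost at $\sigma(j,\hat O)$ and multiply its other costs by $1+\varepsilon$. We claim that every closing $V$ at $x_1$ satisfies
$$E'(V+x_1)-E'(\hat O+x_1)\ \ge\ (1+\varepsilon/2)\big(E(V)-E(\hat O)\big)-\varepsilon g/4. \tag{5}$$

The unperturbed near points contribute nothing to either side. For a perturbed point $j$, write $o=c(j,\hat O)$, $v=c(j,V)$ and $y=c(j,x_1)$. Let $v'$ be its perturbed cost in $V$. Its contribution to the left side is
$$\Delta=\min\{v',(1+\varepsilon)y\}-\min\{o,(1+\varepsilon)y\}.$$
We show that $\Delta\ge(1+\varepsilon/2)(v-o)-(\varepsilon/4)\max\{o-y,0\}$. Summing over $j$ then gives (5).

*Case 1: $v'\le o$.* Then $\Delta\ge v'-o$. Either $v'=o\ge v$, or $v'\ge(1+\varepsilon)v$. Both give $v'-o\ge(1+\varepsilon/2)(v-o)$.

In the remaining cases $v'>o$. Then $\sigma(j,\hat O)$ is a centre outside $V$, and $v'=(1+\varepsilon)v$.

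*Case 2: $v'>o$ and $v\le(1+\varepsilon/3)y$.* Then $\Delta\ge\frac{1+\varepsilon}{1+\varepsilon/3}\,v-o\ge(1+\varepsilon/2)(v-o)$.

*Case 3: $v'>o$ and $v>(1+\varepsilon/3)y$.* Since $\sqrt v\le\sqrt y+2r_1$, we get $\sqrt y<14r_1/\varepsilon$. The distance from $\sigma(j,\hat O)$ to $x_1$ is at most $2\sqrt y+r_1\le r_1/\eta$. So this centre is within $\eta r_1$ of $N_1\subseteq V$, and $\sqrt v\le\sqrt o+\eta r_1$.

Also $r_1\le\sqrt y+\sqrt o\le2\sqrt o+\eta r_1$, so $r_1\le3\sqrt o$. It follows that $v\le(1+7\eta)o$ and $y\le(1-\varepsilon/4)o$. Therefore
$$(1+\varepsilon/2)(v-o)\le8\eta o\le(\varepsilon/4)(o-y).$$
Since $\Delta\ge0$, the required inequality holds. This proves (5).

Let $U$ be an optimum of this perturbation. In (4) we have $E'(U')\ge E(U')\ge E(\hat O)=E'(\hat O)$. Together with (5) and $g\le\mu_1$, this gives
$$E'(U)\ \ge\ E'(\hat O+x_1)+\mu_1\ \ge\ E'(\hat O+x_1)+\mu_2\ =\ E'(V_2+x_1).$$
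The set $V_2+x_1$ contains all favourites, so by (1) it is also a perturbed optimum.

However, $V_2+x_1$ agrees with $\hat O+x_1$ on $B(x_1,5b)$. So the sums of the $1$-Lipschitz function $\max\{0,5b-\delta(\cdot,x_1)\}$ over $V_2+x_1$ and over $\hat O$ differ by $5b$. Hence $\delta^{bij}(V_2+x_1,\hat O)\ge5b$. By (P) this distance is at most $4b$, a contradiction. ∎

### 3.4 Proof of Theorem 1

If there are no heavy moves, set $H=H_0$ and $J=J_0$. Otherwise, take a maximal matching between giants and the candidates outside $S$ that they may have as favourites. By Lemma 10 and (P), it has at most $2b$ edges. Let $J$ consist of $J_0$ and the matched giants. Let $H$ consist of $H_0$, the matched candidates and the besieged candidates. In both cases $|J|\le6b$ and $|H|=\operatorname{poly}(b)$.

A move is *free* if its support is more than $8R$ from $H$. Two moves are *independent* if their supports are disjoint and no point outside $J$ is adjacent to both. We need three facts. The last two concern the case in which heavy moves exist.

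**(a)** *Light moves $m,m'$ with $\delta(S_m,S_{m'})>4\sqrt t$ are independent.* A point $j\notin J$ adjacent to a light move $m$ has $D_j\le\sqrt t$, by the definition of load and because $R\le\sqrt t$. It lies within $D_j+2b\le2\sqrt t$ of $S_m$.

**(b)** *Free moves $m,m'$ with $\delta(S_m,S_{m'})>3D^*$ are independent.* By maximality of the matching, every giant adjacent to a free move lies in $J$. So the other points adjacent to $m$ lie within $D^*+2b$ of $S_m$.

**(c)** *A subset of $S$ of diameter at most $5bD^*$ contains $S_m$ for fewer than $\kappa$ heavy free components $m$ of $O$.* Suppose there are $\kappa$ of them, and let $x$ be a centre added by one. By Lemma 9 and (3), their distinct sponsors satisfy $D_j>t/R=80bD^*/\varepsilon$. So each sponsor is a giant with $\delta(j,x)\le D_j+8bD^*\le(1+\varepsilon/10)D_j$. Then $x$ is besieged, which contradicts freeness.

We now describe the search. To *guess* means to try all possibilities. The algorithm returns the cheapest solution found.

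**The fixed part.** Guess the components of $O$ that are not free. Their supports have at most $2b$ elements in total, all among $\operatorname{poly}(b)$ candidates. For each $j\in J$, also guess a nearest centre $s_j$ in $S\cap O$. It can be chosen among the $b+1$ nearest centres of $S$. There are $b^{O(b)}$ guesses in all. From now on, use only free moves whose supports avoid the guessed components and all the $s_j$.

**Tables.** Let $\mathcal M$ be a family of such moves with disjoint supports. Let $S_{\mathcal M}$ result from applying $\mathcal M$ and the guessed components to $S$. Let $T_{\mathcal M}$ be the set of centres added by $\mathcal M$. For $J'\subseteq J$, define
$$\operatorname{val}(\mathcal M,J')=\sum_{j\notin J}\big(c(j,S_{\mathcal M})-c(j,S_\emptyset)\big)+\sum_{j\in J'}\delta(j,T_{\mathcal M})^2 ,$$
where $\delta(j,\emptyset)=\infty$. For $j\in J$, let $\bar c_j$ be its least cost among $\bot$, $s_j$ and the centres added by the guessed components. Then
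$$\operatorname{cost}(S_{\mathcal M})\le\sum_{j\notin J}c(j,S_\emptyset)+\operatorname{val}(\mathcal M,J')+\sum_{j\in J\setminus J'}\bar c_j .$$
Equality holds when $\mathcal M$ consists of the free components of $O$ and $J'$ is the part of $J$ that they serve.

The *table* of a collection of families records, for each $J'$, a family minimizing $\operatorname{val}(\cdot,J')$. It suffices to compute the table of a collection that contains the family of free components of $O$.

Suppose every move used in one collection is independent of every move used in another. Then the first sum in $\operatorname{val}$ is additive over unions of their families. We can therefore *merge* the two tables in $3^{|J|}$ steps, by trying all splits of each $J'$. The same holds for changes made on top of any fixed family.

**Light moves.** Join two elements of $Y_t$ if their distance is at most $4\sqrt t$. This graph has degree at most $Q$, since $t$ is not crowded. The light free components of $O$ remove at most $b$ of its vertices. Using Lemma 6, guess a vertex set that contains these vertices and none of their other neighbours. There are $b^{O(b)}\operatorname{poly}(n)$ guesses.

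A *group* is a connected component of the induced subgraph that has at most $b$ vertices. For a correct guess, each light free component $m$ of $O$ has $S_m$ inside one group, because $8bR\le4\sqrt t$. For each group, enumerate the $b^{O(b)}$ families of light moves that remove only centres of that group. By (a), we can merge the tables of all groups. If there are no heavy moves, we are done.

**Heavy moves.** Otherwise, take a maximal $D^*$-separated subset of $S$. Partition $S$ into cells by assigning each centre to a nearest element of this net. Join two cells if their net elements are at most $5D^*$ apart. This graph has constant degree. The free components of $O$ remove centres from at most $b$ cells. Using Lemma 6, guess a set of cells that contains these cells and none of their other neighbours.

A *region* is a connected component of the guessed set that has at most $b$ cells. Its diameter is at most $5bD^*$. For correct guesses, each free component $m$ of $O$ has $S_m$ inside one region. Each group used by $O$ also lies in one region, since $4\sqrt t\le D^*$.

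For each region, enumerate all families of fewer than $\kappa$ heavy moves that remove only centres of the region. By (c), these include the family used by $O$. There are at most $(n\,b^{O(b)})^\kappa$ of them. On top of each, merge the tables of the groups inside the region, using only light moves whose supports avoid those of the chosen heavy moves. Taking minima gives a table for the region. By (b), we can merge the tables of all regions.

Since $\kappa$ is a constant, the total time is $b^{O(b)}\operatorname{poly}(n)$. ∎

## 4. Hardness in Three Dimensions

Our reductions use the moment curve $\gamma(t)=(t,t^2,t^3)$, following Cohen-Addad et al. (2018). They also use the doubly tangent spheres whose centres were computed by Khodamoradi et al. (2025).

**Lemma 12.** *For integers $1\le g<g'$, there is a point $q_{gg'}$ with half-integer coordinates of size $O(g'^5)$ such that*
$$\|\gamma(t)-q_{gg'}\|^2-\|\gamma(g)-q_{gg'}\|^2=(t-g)^2(t-g')^2\big(t^2+2(g+g')t+3g^2+4gg'+3g'^2+1\big).$$
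*Its third coordinate is $(g+g')(2g^2+gg'+2g'^2+1)$, which is at least $g'^3+1$.*

**Proof.** We have $\|\gamma(t)-q\|^2=t^6+t^4-2q_3t^3+(1-2q_2)t^2-2q_1t+\|q\|^2$. The right side of the identity also begins with $t^6+t^4$. Matching the coefficients of $t^3$, $t^2$ and $t$ determines $q$. The constant terms then agree, because both sides vanish at $t=g$. ∎

In all the constructions, the candidates come in pairs called *sites*, and $k$ is the number of sites. A site consists of a *home* and an *alternative*. A solution is *proper* if it takes one centre from each site. It *flips* the sites at which it takes the alternative.

### 4.1 Hardness for Small Drift

We reduce from Multicoloured Independent Set, the complement version of Multicoloured Clique, which is W[1]-hard (Cygan et al., 2015). The input is a graph with vertex classes $V_1,\dots,V_h$ of size $N$, and with edges only between different classes. The question is whether some independent set meets every class. In this subsection, hidden constants may depend computably on $h$.

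Let $\ell_g(\theta)=\gamma(g)+\theta\gamma'(g)$ be the tangent line at $\gamma(g)$. For $g<g'$, let $q$ be the centre of the sphere that touches $\ell_g$ at $\ell_g(\theta)$ and touches $\ell_{g'}$ at $\ell_{g'}(\theta')$. It solves three linear equations, with normals $\gamma'(g)$, $\gamma'(g')$ and $\ell_{g'}(\theta')-\ell_g(\theta)$. Their determinant is $\pm(g-g')^4\ne0$. So $q$ is a polynomial function of $(\theta,\theta')$, equal to $q_{gg'}$ at $(0,0)$.

Put $n_g=(2g,-1,0)$. Then $n_g\cdot\gamma'(g)=0$ and $n_g\cdot(\gamma(g)-\gamma(g'))=(g-g')^2$.

By Lemma 12 and continuity, we can compute from $h$ a rational $\theta_0\in(0,1)$ such that the following hold for $w=(0,-\theta_0,-1)$ and all parameters in $[0,\theta_0]$.

1. For $g''\notin\{g,g'\}$, the point $\ell_{g''}(\theta'')$ lies at least $\theta_0$ outside the sphere.
2. Both $w\cdot(\ell_g(\theta)-q)$ and $w\cdot(\ell_{g'}(\theta')-q)$ are at least $1/2$.
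3. For all $g\ne g'$, we have $n_g\cdot(\gamma(g)-\ell_{g'}(\theta'))\ge1/2$.

Let $M$ be an integer, polynomial in $N$, such that $M/N^2$ is sufficiently large. If $z>2$, we also require $M^{z-2}/N^z$ to be sufficiently large. Set $\nu=1$ if $z>2$, and $\nu=M$ if $z\le2$. Put $W=\nu^2M^{2z-2}$. Then $\sqrt W\ge M$ in both cases.

**Sites.** The $i$-th vertex $v$ of $V_g$ has parameter $\theta_v=i\theta_0/N$, home $x_v=M\ell_g(\theta_v)$ and alternative $x_v+w$. Different sites are $\Omega(M/N)$ apart, so $\delta_{\min}=\|w\|<2$.

**Edge points.** For each edge $uv$, place $\nu$ data points at $Mq$, where $q$ is the centre defined by $\theta_u$ and $\theta_v$. Both $x_u$ and $x_v$ are at the same distance $r=\Theta(M)$ from them. By tangency and property 1, all other sites are at distance $r+\Omega(M/N^2)$. By property 2, the alternatives of $u$ and $v$ are at distance $r+\Theta(1)$.

In a proper solution, these points therefore pay $\nu r^z$ unless both $u$ and $v$ are flipped. In that case they pay $\Theta(\nu M^{z-1})=\Theta(\sqrt W)$ more.

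**Selectors.** Let $K=\|\gamma'(h)\|^2$. For each $g$, place $\nu^2$ data points at $y_g=M\gamma(g)+KM^2n_g$, and let $D_g=KM^2\|n_g\|$. The homes of $V_g$ are at distance at least $D_g$ from $y_g$. By property 3, the sites of other classes are at distance $D_g+\Omega(M)$. For $v\in V_g$, using $n_g\cdot w=\theta_0$,
$$\|y_g-x_v-w\|^2=D_g^2+M^2\theta_v^2\|\gamma'(g)\|^2-2KM^2\theta_0+O(M)=D_g^2-\Theta(M^2).$$
Hence the reward $\omega_v=\nu^2\big(D_g^z-\|y_g-x_v-w\|^z\big)$ is $\Theta(W)$.

**Anchors.** Let $T=\frac12\min_v\omega_v$. At each home $x_v$, place a number of data points that is within $1$ of $(\omega_v-T)/\|w\|^z$. This number is $\Theta(W)$.

The instance has size $f(h)N^{O(1)}$ for a computable function $f$.

**Lemma 13.** *Every cheapest proper solution flips exactly one site in each class. If some independent set meets every class, then the flipped sites form such a set.*

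**Proof.** Consider the total cost of the anchors and selectors of class $g$.

- With no flip in the class, it is at least $\nu^2D_g^z$.
- With one flip, it is $\nu^2D_g^z-T\pm O(1)$.
- With two or more flips, it is at least $\nu^2D_g^z-T+\Omega(W)$.

The cost of all edge points varies by only $O(N^2\sqrt W)$, which is much smaller than $W$. So exactly one site is flipped in each class. Among such solutions, flipping both ends of an edge costs an extra $\Omega(\sqrt W)$. This exceeds the $O(1)$ rounding errors. ∎

**Proof of Theorem 2.** Here $\nu=1$ and $W=M^{2z-2}$. Let $U$ be optimal for any $\alpha$-perturbation.

The solution consisting of all homes has perturbed cost $O(M^{2z})$. If a site has no centre, its anchors pay $\Omega(W(M/N)^z)=\Omega(M^{2z}\cdot M^{z-2}/N^z)$, which is larger. So $U$ is proper, and all anchors are served at their own sites.

Suppose a flipped site of $U$ serves no selector. Moving its centre back home saves $\Omega(M^{2z-2})$ on its anchors. After this change, all edge points together pay only $O(N^2M^z)$, which is smaller. So $U$ flips at most $h$ sites.

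Any two perturbed optima are therefore within $2h\|w\|$ of each other. The instance is $(\alpha,2h\|w\|)$-stable, and its drift is $b=2h$. By Lemma 13, any optimum decides the Multicoloured Independent Set instance. ∎

**Proof of Theorem 3.** Here $\nu=M$. Compare any solution with the solution consisting of all homes. Every candidate is within distance $2$ of a home, so the selectors and edge points gain at most $O(W)$ in total. The anchors gain nothing, and a site without a centre costs $\Omega(W(M/N)^z)$.

So every optimum is proper. By Lemma 13, it decides the Multicoloured Independent Set instance. It also lies within $h\delta_{\min}$ of the set of all homes, which we supply as the given solution. ∎

### 4.2 Hardness for Large Drift

**Proof of Theorem 4.** Let the graph have vertices $1,\dots,N$, and let $M$ be a sufficiently large polynomial in $N$. Site $i$ has home $M\gamma(i)$ and alternative $M\gamma(i)-(0,0,1)$, so $\delta_{\min}=1$. Place $M$ data points at each home and $M+1$ at each alternative. Flipping a site saves exactly $1$ on these points.

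For an edge $ij$ with $i<j$, the point $Mq_{ij}$ is at the same distance $r=O(MN^5)$ from both homes. By Lemma 12, the other homes are at squared distance at least $r^2+M^2$, and hence at distance at least $r+2$. The two alternatives are at squared distance at least $r^2+2M$, and hence at distance $r+\Omega(N^{-5})$. Place enough data points at $Mq_{ij}$ that flipping both ends costs them at least $2$ more. It suffices to use $O(N^5)$ points.

The cheapest proper solutions now flip precisely the maximum independent sets. Under any $\alpha$-perturbation, the set of all homes costs $N^{O(1)}M^z$, while a site without a centre costs at least $M^{z+1}$. So all perturbed optima are proper, and the instance is $(\alpha,N)$-stable. ∎

## 5. Conclusion

Once $\beta$ is measured in units of the candidate spacing, almost stability is enough for exact clustering in doubling metrics. The problem is fixed-parameter tractable for $1\le z\le2$ and W[1]-hard for $z>2$. This boundary is the same for every constant $\alpha>1$. We have not determined the best dependence on $b$, and the degree of our polynomial depends on $\alpha$ and $d$.

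**Open Problem:** Can almost stable $k$-Means be solved in time $2^{O(b)}\operatorname{poly}(n)$ in doubling metrics? Does the hardness for $z>2$ persist in the plane?

## Appendix A. Omitted Proof of Section 3

### A.1 Proof of Lemma 7

We use the perturbation that favours the current solution, as do Cohen-Addad and Schwiegelshohn (2017) and Friggstad et al. (2019a). Local search need not terminate quickly on a general instance. We therefore stop it early and then solve the perturbed instance exactly.

**Local search.** For a solution $V$, let $\Gamma(V)=\operatorname{cost}(V)-\sum_jc(j,C)\ge0$. Put $K=500n^3/\varepsilon$, and take $\rho$ from Lemma 5 with $\xi=\varepsilon/8$. While some exchange of at most $\rho$ centres lowers the cost of the current solution $V$ by more than $\Gamma(V)/K$, perform it.

Each step multiplies $\Gamma$ by at most $1-1/K$. A positive value of $\Gamma$ is at least the smallest positive difference between two costs of one point. So the search stops after polynomially many steps, at a solution $S_0$. If $\Gamma=\Gamma(S_0)$ is zero, then $S_0$ is optimal and we return it.

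Otherwise write $\sigma(j)=\sigma(j,S_0)$. Define $c'$ by keeping $c(j,\sigma(j))$ and multiplying all other costs by $1+\varepsilon$. Let $r^2=\Gamma/(250n^2)$.

**Only cheap points are reassigned.** Let $U$ be optimal for $c'$, with optimal assignment $\tau$. Let $x$ and $y$ be the sums of $c(j,\sigma(j))$ and $c(j,\tau(j))$, respectively, over all $j$ with $\tau(j)\ne\sigma(j)$. Optimality gives $(1+\varepsilon)y\le x$. Hence $\operatorname{cost}(S_0)-\operatorname{cost}(U)\ge\varepsilon x/(1+\varepsilon)$, while $\Psi\le2x$.

If $x>0$, Lemma 5 gives an exchange that gains at least $\varepsilon x/(2k)$. The stopping rule therefore implies $y\le x\le r^2$. So each reassigned point pays at most $r^2$ under both $\sigma$ and $\tau$.

**Only isolated centres move.** Some point would gain at least $\Gamma/n$ from opening its best candidate. Exchanging that candidate for any $s\in S_0$ gains at most $\Gamma/K$. So closing $s$ costs at least $\Gamma/(2n)$. Hence there is a point $j_s$ with $\sigma(j_s)=s$ and
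$$c(j_s,S_0-s)\ge\Gamma/(2n^2)>100r^2 .$$

Let $I$ be the set of centres $s\in S_0$ such that no other centre of $S_0$ is within $9r$ of $s$, and all points assigned to $s$ are within $r$ of it.

If $s\notin U$, then all its points are reassigned, including $j_s$. It follows that $s\in I$. Since $p(j_s)>r^2$, it also follows that $x_s=\tau(j_s)$ is a centre within $2r$ of $s$. These centres are distinct and lie outside $S_0$, so they are all the centres of $U\setminus S_0$. Put $x_s=s$ for $s\in I\cap U$.

**These centres can be chosen independently.** For $s\in I$, let $X_s=X\cap B(s,3r)$. These sets are disjoint. Replacing each $s\in I$ by any candidate $x_s\in B(s,2r)$ gives a solution of perturbed cost at most
$$\sum_{s\in I}\sum_{j\in X_s}\min\{c'(j,x_s),c'(j,\bot)\}+\sum_{j\notin\bigcup_sX_s}c(j,S_0). \tag{6}$$

For the choice that gives $U$, the perturbed cost is also at least (6). Indeed, a point $j\in X_s$ has $\sigma(j)\in\{s,\bot\}$. If it is reassigned to a centre, that centre is within $4r$ of $s$. So $\tau(j)\in\{x_s,\bot\}$. A point outside all the sets $X_s$ cannot be reassigned to a new centre, so it pays at least $c(j,S_0)$.

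Minimizing each inner sum of (6) separately over $x_s\in C\cap B(s,2r)$ therefore gives an optimum $S$ for $c'$. ∎
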